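# Minimax Rates for Estimating the Factors in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai and Ng showed that principal components estimate the factors of a panel with $N$ series and $T$ dates with mean squared error $O_p(N^{-1}+T^{-1})$. This paper finds the best possible rate under their assumptions, with random loadings allowed. The rate is $N^{-1}+T^{-3/2}$, and principal components attain it. If the factors are also independent of the errors and form a zero-mean stationary mixing process with bounded spectral density, the best rate is $N^{-1}+T^{-5/2}$. It improves to $N^{-1}+T^{-3}$ if, in addition, the error autocovariances have a bounded absolute sum at every date. Principal components miss the last two rates when $N/T^2\to\infty$. A robust regression with no tuning parameter attains both. In the last class, with i.i.d. factors and standard normalizations, we also find the exact asymptotic minimax risk.

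JEL Classification: C13, C33, C38

## 1 Introduction

Estimated factors are routinely used as though they were data, so it matters how accurate they can be. The basic result is Theorem 1 of Bai and Ng (2000): under weak dependence and heteroskedasticity of unknown form, principal components have mean squared error $O_p(N^{-1}+T^{-1})$. The term $N^{-1}$ would be present even if the loadings were known. The second term does not shrink when series are added. This paper determines how much of it is unavoidable.

The answer depends on two things. One is whether the absolute error autocovariances have a bounded sum on average over dates, as in Bai and Ng (2000), or at every date, as in Bai (2003). The other is whether the factors are arbitrary or are *stochastic*, by which we mean zero-mean, stationary, mixing, with bounded spectral density, and independent of the errors. With the other assumptions of Bai and Ng in force, the minimax rates are as follows.

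| | Bounded sum on average | Bounded sum at every date |
|---|---|---|
| Arbitrary factors | $N^{-1}+T^{-3/2}$ | $N^{-1}+T^{-2}$ |
| Stochastic factors | $N^{-1}+T^{-5/2}$ | $N^{-1}+T^{-3}$ |

Principal components attain the first row. In the second row their worst-case rate is $N^{-1}+T^{-2}$, and a different estimator is needed. For the lower right cell, with i.i.d. factors, Section 5 gives the constant as well. The least favorable autocovariances there are drawn from a squared Airy density.

Several lines of work bear on these results. Under the bound at every date and further conditions, Bai (2003) obtained the rate $\min(\sqrt N,T)$ for principal components at a given date. This anticipates the upper bound in the upper right cell. He also showed that the loadings can be treated as known when $N=o(T^2)$. Bai and Ng (2020) and Barigozzi (2026) give recent accounts of this theory. For stochastic factors we show that the right condition is $N=o(T^3)$.

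Zhang, Cai and Wu (2022) remove the bias of principal components that comes from the diagonal of the error covariance matrix, or from another known set of entries. Their bound depends on the spectral norm of the remaining entries, which can be of order one here. The exact decompositions of Chandrasekaran et al. (2011) and Candès et al. (2011) need exact zeros. Agarwal, Negahban and Wainwright (2012) allow approximate sparsity, but treat the low-rank part as fixed and keep a non-identification term, as our first row does.

Tsakonas et al. (2014) and d'Orsi, Novikov and Steurer (2021) showed that robust regression on a random design tolerates non-random noise. We borrow that idea, with the complication that our regressors are unobserved and must be built from the same contaminated matrix. The matrix result of d'Orsi et al. (2021) assumes independent symmetric noise entries, and its bound does not vanish with the noise level. The exact constant uses the minimax principle of Huber (1964), and the main lower bound adapts the van Trees inequality (Gill and Levit, 1995).

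Section 2 states the assumptions. Sections 3 and 4 treat the two rows of the table, Section 5 gives the exact risk, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Preliminaries

The model is $X_{it}=\lambda_i'F_t+e_{it}$, or
$$X=F\Lambda'+e,$$
where $X$ is $T\times N$ and $F$ is $T\times r$, with $r\ge1$ fixed. Let $e_t=(e_{1t},\dots,e_{Nt})'$ and $C_{NT}=\min(\sqrt N,\sqrt T)$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Define
$$\gamma_{st}=E(e_s'e_t/N),\qquad \Gamma=(\gamma_{st}),\qquad R_t=\sum_{s=1}^T|\gamma_{st}|,\qquad \zeta_{st}=e_s'e_t/N-\gamma_{st}.$$

Fix any sequence of sample sizes with $N,T\to\infty$. A *design* assigns a law for $(F,\Lambda,e)$ to each sample size. The constant $M$ below does not depend on the sample size. Assumptions A–D are those of Bai and Ng, in the version they give for random loadings.

**Assumption A: Factors.** $E\|F_t\|^4\le M$ and $F'F/T\to_p\Sigma_F>0$.

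**Assumption B: Loadings.** $\Lambda$ is independent of $(F,e)$, and may be non-random. Also $E\|\lambda_i\|^4\le M$ and $D_N=\Lambda'\Lambda/N\to_pD>0$.

**Assumption C: Errors.**

1. $Ee_{it}=0$ and $Ee_{it}^8\le M$.
2. $\gamma_{tt}\le M$ and $T^{-1}\sum_tR_t\le M$.
3. $N^{-1}\sum_{i,j}\max_t|E(e_{it}e_{jt})|\le M$.
4. $(NT)^{-1}\sum_{i,j,s,t}|E(e_{it}e_{js})|\le M$.
5. $E\zeta_{st}^4\le M/N^2$ for all $s,t$.

**Assumption D: Factors and errors.** $E\|e'F\|^2\le MNT$.

One parameter covers both columns of the table. Let $\rho$ be a sequence with $1\le\rho\le\sqrt T$.

**Assumption C($\rho$).** Assumption C holds and $\max_tR_t\le M\rho$.

Assumption C(1) is the bound at every date. Because $\Gamma$ is positive semidefinite, C($\sqrt T$) is equivalent to C (Lemma 1).

**Assumption E: Stochastic factors.** $F$ is independent of $(\Lambda,e)$. Its rows come from a fixed strictly stationary, $\beta$-mixing process with mean zero, finite fourth moments, nonsingular covariance matrix and bounded spectral density.

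No mixing rate is required, so zero-mean i.i.d. factors and stable Gaussian autoregressions are covered. The bounded spectral density gives
$$E\Big\|\sum_tc_tF_t\Big\|^2\le M\sum_tc_t^2\tag{1}$$
for non-random $c_t$. Thus C and E imply A and D.

An *estimator* $\widehat F$ is a $T\times r$ matrix computed from $X$, possibly with independent randomization. Only the span of the factors is identified, so the loss is
$$L(\widehat F)=\min_HT^{-1}\|F-\widehat FH\|^2 .$$

The benchmark is the infeasible regression on the true loadings,
$$F^*=X\Lambda(\Lambda'\Lambda)^{-1}=F+\eta,\qquad \eta_t=D_N^{-1}\Lambda'e_t/N.$$
It yields the identity
$$S\equiv XX'/N=F^*D_NF^{*\prime}+W,\qquad W=N^{-1}e\,[I_N-\Lambda(\Lambda'\Lambda)^{-1}\Lambda']\,e'.\tag{2}$$
The matrix $W$ does not involve $F$, and its entries are close to those of $\Gamma$.

We treat $r$ as known. Nothing is lost by this: by (2) and Lemma 1, the number of eigenvalues of $S/T$ above $C_{NT}^{-1/2}$ equals $r$ with probability tending to one.

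## 3 Estimating arbitrary factors

The principal components estimator $\widetilde F$ is $\sqrt T$ times the $r$ leading eigenvectors of $S$.

**Theorem 1.** *(i) Under A, B, C($\rho$) and D, $L(\widetilde F)=O_p(N^{-1}+\rho T^{-2})$.*

*(ii) There are $c>0$ and $M$, depending only on $r$, such that for every estimator some design satisfying these assumptions has*
$$\liminf P\big[L\ge c(N^{-1}+\rho T^{-2})\big]\ge1/2 .$$

Taking $\rho=\sqrt T$ gives the exact rate $N^{-1}+T^{-3/2}$ under A–D. For the lower bound, one factor is moved by $\rho/T$ at about $T/\rho$ dates, and $\Gamma$ is adjusted so that the law of the data does not change. This requires $\Gamma$ to be matched to the realized path of the factor, which Assumption E rules out.

## 4 Estimating stochastic factors

We first record what principal components achieve under E. The example is the alternating heteroskedasticity used in Table 4 of Bai and Ng, up to scale.

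**Proposition 1.** *Under B, C and E, $L(\widetilde F)=O_p(N^{-1}+T^{-2})$. Suppose further that $F_t$ and $\lambda_i$ are i.i.d. $N(0,I_r)$, and that the $e_{it}$ are independent normal with variance 1 at odd dates and 2 at even dates. If $N/T^2\to\infty$, then $T^2L(\widetilde F)\to_pr/4$.*

To see how to do better, read column $t$ of (2) as a regression across dates $s$, with a coefficient proportional to $F_t^*$ and disturbances close to $\gamma_{st}$. Least squares is driven by the few disturbances of order one. Most disturbances are only of order $R_t/T$. A bounded score discounts the large ones, and the randomness of the regressors averages the rest. This suggests an error of order $R_t/T^{3/2}$.

The estimator uses a set $\mathcal A$ of $n$ pilot dates, sets $\mathcal B(t)$ of regression dates, and a score $\psi$ with loss $\ell(z)=\int_0^z\psi$.

*Step 1.* Compute principal components $\widetilde F_{\mathcal A}$ from the dates in $\mathcal A$ alone, with $\widetilde F_{\mathcal A}'\widetilde F_{\mathcal A}/n=I_r$. For each date $s$, put
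$$x_s=n^{-1}\sum_{j\in\mathcal A}S_{sj}\widetilde F_{\mathcal A,j}.$$

*Step 2.* For each date $t$, put
$$\widehat F_t=\arg\min_{\beta\in\mathbb R^r}\sum_{s\in\mathcal B(t)}\ell\Big(\frac{S_{st}-x_s'\beta}{\tau_t}\Big).\tag{3}$$

In this section we make the following choices.

- The pilot dates are $\mathcal A=\{1,\dots,n\}$, with $n=\lfloor T/6\rfloor$.
- The regression dates are $\mathcal B(t)=\{5n+1,\dots,6n\}$ for $t\le4n$, and $\mathcal B(t)=\{2n+1,\dots,3n\}$ for $t>4n$.
- The score is $\psi(z)=z/(1+|z|)$.
- The scale $\tau_t$ is $\min_\beta n^{-1}\sum_{s\in\mathcal B(t)}|S_{st}-x_s'\beta|$, rounded up to an integer power of two. If this minimum is zero, $\widehat F_t$ is the exact fit.

Each minimization is convex, and neither $\rho$ nor $M$ is used.

**Theorem 2.** *(i) Under B, C($\rho$) and E, there is an $r\times r$ matrix $K$, with $K$ and $K^{-1}$ both $O_p(1)$, such that*
$$T^{-1}\sum_t\|K\widehat F_t-F_t^*\|^2=O_p\big(C_{NT}^{-2}[N^{-1}+\rho T^{-2}]\big),\tag{4}$$
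$$\|K\widehat F_t-F_t^*\|^2=O_p\big(C_{NT}^{-2}[N^{-1}+(1+R_t)^2T^{-2}]\big)\quad\text{for each }t.\tag{5}$$
*In particular, $L(\widehat F)=O_p(N^{-1}+\rho T^{-3})$.*

*(ii) There are $c>0$ and $M$, depending only on $r$, such that for every estimator some design satisfying these assumptions has*
$$\liminf P\big[L\ge c(N^{-1}+\rho T^{-3})\big]\ge3/4 .$$
*In this design the factors and loadings are i.i.d. standard normal, and the errors are Gaussian and i.i.d. across series.*

*(iii) If those Gaussian designs are required only to have the eigenvalues of $\Gamma$ in $[1/2,3/2]$, in place of C($\rho$), then (ii) holds with the rate $N^{-1}+T^{-2}$.*

Thus, for stochastic factors, the known-loadings rate $1/N$ is attainable under C if and only if $N=O(T^{5/2})$. Under C(1) it is attainable if and only if $N=O(T^3)$. Part (iii) identifies the source of the gain. Under an eigenvalue bound in the style of Chamberlain and Rothschild (1983), no estimator beats $T^{-2}$. The improvement comes from the absolute values in Assumption C2.

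Equation (5) has the following immediate consequence.

**Corollary 1.** *Under B, C(1) and E, if $N/T^3\to0$, then for each $t$,*
$$\sqrt N(K\widehat F_t-F_t)=D^{-1}N^{-1/2}\sum_i\lambda_ie_{it}+o_p(1).$$

Any central limit theorem for the sum on the right therefore carries over to $\widehat F_t$.

## 5 The exact risk

For $\sigma,R>0$, let $\mathcal G(\sigma,R)$ be the class of designs satisfying B, C and E in which $D=I_r$, the $F_t$ are i.i.d. with covariance $I_r$, and for all $t$,
$$E\|N^{-1/2}\Lambda'e_t\|^2\le r\sigma^2,\qquad \sum_{s\ne t}|\gamma_{st}|\le R .$$
Let $-a=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$. Define
$$\kappa=\frac{27}{16a^3}\approx1.596,\qquad v_{NT}=r\Big(\frac{\sigma^2}{N}+\frac{\kappa R^2}{T^3}\Big).$$

**Theorem 3.** *Let $0<\epsilon<1$.*

*(i) There is a randomized estimator, depending on $R$ and $\epsilon$, such that $\limsup E\min(L/v_{NT},k)\le1+\epsilon$ for every design in $\mathcal G(\sigma,R)$ and every $k<\infty$.*

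*(ii) There is $k<\infty$ such that for every estimator some design in $\mathcal G(\sigma,R)$ has $\liminf E\min(L/v_{NT},k)\ge1-\epsilon$.*

So $v_{NT}$ is the asymptotic minimax risk, in the usual sense of truncated loss, whatever the relative size of $N$ and $T$. Its first term is the cost with known loadings. Its second is the extra cost when the loadings and the serial correlation are both unknown.

In particular, an estimator that is within $o_p(1/N)$ of $F^*$ in mean square, after rotation, for every design in the class exists if and only if $N=o(T^3)$. Sufficiency is (4), and necessity follows from part (ii).

The constant $1/\kappa$ is the least Fisher information of a density with first absolute moment one. Extremal problems of this kind are not new; see Ernst (2017). What Theorem 3 shows is that the entries of $\Gamma$, although they are fixed parameters, play the part of the noise in Huber's location problem.

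## 6 Concluding Remarks

The rate in Theorem 1 of Bai and Ng can be improved to $N^{-1}+T^{-3/2}$ under their assumptions, and no further. With stochastic factors the second term falls by another factor of $T$, and for $N/T^2\to\infty$ principal components no longer suffice.

The results can be transposed. If the assumptions hold with series and dates exchanged, zero-mean i.i.d. loadings have minimax rate $T^{-1}+N^{-3}$ when the cross-section covariances have bounded row sums. No ordering of the series is needed.

Some limits should be noted. The lower bounds use Gaussian loadings and a covariance matrix $\Gamma$ that is nonstationary and varies with the sample size. Faster rates may be possible if the errors are known to be stationary, or to have autocovariances that decay with the lag. The results are asymptotic, and finite-sample performance has not been studied.

## Appendix

Below, $C$ and $c$ are generic positive constants, "avg" denotes an arithmetic mean, and $\Omega=W-\Gamma$. Inverses that exist with probability tending to one are set to zero when they do not exist.

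**Lemma 1.** *Assume B and C.*

*(i) $R_t\le M\sqrt T$ and $\|\Gamma\|^2\le M^2T$. Under C($\rho$), $\|\Gamma\|_2\le M\rho$ and $\operatorname{avg}_tR_t^2\le M^2\rho$.*

*(ii) If $s$ and $t$ range over nonempty sets of dates chosen independently of the data, then $\operatorname{avg}_t\|\eta_t\|^2$ and $\operatorname{avg}_{s,t}\Omega_{st}^2$ are $O_p(1/N)$. In particular, $\|W\|=O_p(T/C_{NT})$.*

**Proof.** Let $z$ be the vector of signs of column $t$ of $\Gamma$. The Cauchy–Schwarz inequality for the semidefinite form $\Gamma$ gives $R_t^2\le(z'\Gamma z)\gamma_{tt}\le MT\cdot M$. The rest of (i) follows from C2, $|\gamma_{st}|\le M$ and $\|\Gamma\|_2\le\max_tR_t$.

For (ii), B and C3 give $E\|\Lambda'e_t\|^2\le CN$, which bounds $\eta$. Then use $\Omega_{st}=\zeta_{st}-\eta_s'D_N\eta_t$ and C5. ∎

Most of the lower bounds come from one construction. Fix $\sigma_0>0$ and $\theta\in(0,1)$. Fix an even, compactly supported $C^1$ density $f$ with $\int|x|f=1$ and $I_f=\int f'^2/f<\infty$.

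Given $m\le T$ and $b>0$, let $\Xi$ be the symmetric $T\times T$ matrix with $\Xi_{st}=b\xi_{st}$ when $\min(s,t)\le m$, and zero elsewhere. The $\xi_{st}$, $s\le t$, are i.i.d. with density $f$. Hoeffding's inequality and a $1/4$-net of the unit sphere give a constant $C_f$ such that
$$|\Xi_{st}|\le C_fb,\qquad P(\|\Xi\|_2\le C_fb\sqrt T)\to1 .$$

When $\|\Xi\|_2\le\theta\sigma_0^2$, let $P_\Xi$ be the following law. The matrices $F,\Lambda,e$ are independent, $F$ and $\Lambda$ have i.i.d. standard normal entries, and the columns of $e$ are i.i.d. $N(0,\Gamma)$ with $\Gamma=\sigma_0^2I_T+\Xi$. For other $\Xi$, define $P_\Xi$ arbitrarily. For Gaussian errors that are i.i.d. across series, all of Assumption C follows from C2, after enlarging $M$.

**Lemma 2.** *Suppose $m\to\infty$ and $C_fb\sqrt T\le\theta\sigma_0^2/2$. Put*
$$v_1=\frac{(1-\theta)\sigma_0^2}{N},\qquad v_2=\frac{b^2}{(T+3)I_f},\qquad V=rm(v_1+v_2).$$
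*Draw $\Xi$, and then draw the data from $P_\Xi$. For every estimator and every $k>2$,*
$$\liminf P(TL/V\ge1/32)\ge3/4,\qquad \liminf E\min(TL/V,k)\ge(1-2/k)^2 .$$
*Each bound also holds under $P_\Xi$ for some non-random sequence of matrices $\Xi$, which may be taken from any prescribed sets of probability tending to one.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^T$ that are supported on the first $m$ dates and orthogonal to the columns of $\widehat F$. Its rank is at least $m-r$. Put $\Delta=\Pi F$ and $Y=\|\Delta\|^2/V$. Since $\Pi\widehat F=0$, we have $Y\le TL/V$.

For any $k>0$, define the cutoff
$$g=\chi(Y/k)\,\chi\big(\|\Xi\|_2/(\theta\sigma_0^2)\big),\qquad \chi(x)=\min\{1,(2-2x)_+\}.$$
Given $(F,\Xi)$ with $\|\Xi\|_2\le\theta\sigma_0^2$, the columns of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma=FF'+\sigma_0^2I_T+\Xi$. Let $p(F,\Xi,X)$ be the joint density.

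*Step 1: an identity.* Hold $X$ and the randomization fixed, so that $\Pi$ is fixed. Let $\alpha=v_1/(v_1+v_2)$, and let $\partial$ denote differentiation along the vector field
$$\partial F=\Delta,\qquad \partial\Xi=-(1-\alpha)(\Delta F'+F\Delta').$$
This field moves only the free entries of $\Xi$. Since $\partial\Xi$ does not depend on $\Xi$, its divergence is $r\operatorname{rank}\Pi$. Also $\partial\Sigma=\alpha(\Delta F'+F\Delta')$.

It follows that $\partial\ln p=\operatorname{tr}(\Delta'Z)$, where
$$Z=-F+\alpha Z_1+(1-\alpha)Z_2,\qquad Z_1=N(\Sigma^{-1}S\Sigma^{-1}-\Sigma^{-1})F,\qquad Z_2=\Psi F.$$
Here $\Psi_{st}=-(1+1_{s=t})\,b^{-1}(f'/f)(\xi_{st})$ on the free entries and is zero elsewhere. Only the first $m$ rows of $Z$ matter, and $\|\cdot\|_m$ denotes the norm of those rows.

The function $gp$ is locally Lipschitz, has compact support in $\Xi$, and has Gaussian decay in $F$. Apply the divergence theorem and then integrate over $X$ and the randomization:
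$$E\big[g\,r\operatorname{rank}\Pi+\partial g+g\operatorname{tr}(\Delta'Z)\big]=0.\tag{6}$$

*Step 2: the score.* Work on the event $\|\Xi\|_2\le\theta\sigma_0^2$. Given $(F,\Xi)$, entry $(t,j)$ of $Z_1$ is a sum of $N$ i.i.d. centered products of two normal variables. Its mean is zero and its variance is
$$N\big[(\Sigma^{-1})_{tt}(F'\Sigma^{-1}F)_{jj}+(\Sigma^{-1}F)_{tj}^2\big].$$
Now $F'\Sigma^{-1}F\le I_r$ and $N\|\Sigma^{-1}\|_2\le1/v_1$. Hence $E(\|Z_1\|_m^2\mid F,\Xi)\le r(m+1)/v_1$.

Without restriction to the event, $E\Psi=0$ and $E\|Z_2\|_m^2=rm/v_2$. Since $\alpha^2/v_1+(1-\alpha)^2/v_2=1/(v_1+v_2)$ and $v_1+v_2\to0$,
$$E\big[\|Z\|_m^2;\ \|\Xi\|_2\le\theta\sigma_0^2\big]\le\frac{r(m+1)}{v_1+v_2}+rm=(1+o(1))\frac{(rm)^2}{V}.$$

*Step 3: the cutoff.* We have $\partial Y=2Y$, so the first factor of $g$ has derivative at most 4 in absolute value. Where $Y\le k$,
$$\|\partial\Xi\|_2\le2(1-\alpha)\sqrt{kV}\,\|F\|\le2\sqrt{krmv_2}\,\|F\|.$$
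Therefore $E|\partial g|\le4+Cb\sqrt m=o(m)$.

*Step 4: conclusion.* Equation (6) and the Cauchy–Schwarz inequality give $Eg\le(Eg^2Y)^{1/2}+o(1)$. Since $g^2Y\le\min(Y,k)$, and the second factor of $g$ equals one with probability tending to one,
$$P(TL/V\le k/2)\le[E\min(TL/V,k)]^{1/2}+o(1).$$
The choice $k=1/16$ proves the first bound. For the second, if $E\min(TL/V,k)\le1$, then Markov's inequality makes the left side at least $1-2/k$. The last assertion holds because both quantities are averages of bounded functions of $\Xi$. ∎

**Proof of Theorem 1.** (i) Put $G=F^*D_N^{1/2}$, so that $S=GG'+W$. Let $Q$ project onto the orthogonal complement of $\widetilde F$. We argue as in Davis and Kahan (1970). The matrix $Q$ commutes with $S$, and $\|QS\|_2\le\|W\|_2$ by Weyl's inequality. Hence
$$\|QG\,G'G+QWG\|=\|QS\,QG\|\le\|W\|_2\|QG\|.\tag{7}$$

By Lemma 1, $G'G/T$ has a positive definite limit and $\|W\|_2\le M\rho+O_p(T/\sqrt N)=o_p(T)$. So $\|QG\|=O_p(T^{-1})\|WG\|$. As $\|\eta\|^2=O_p(T/N)$, we obtain
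$$L(\widetilde F)=T^{-1}\|QF\|^2=O_p(N^{-1})+O_p(T^{-3})\|WF\|^2.\tag{8}$$
Because $0\le W\le ee'/N$, Assumption D gives
$$\|WF\|^2\le\|W\|_2\|e'F\|^2/N=O_p(\rho T+T^2/\sqrt N).$$
Finally, $(T\sqrt N)^{-1}\le N^{-1}+T^{-2}$. Note that C2 and C4 were needed only through the bound $\|\Gamma\|_2\le M\rho$.

(ii) It suffices to bound the two terms separately, and to use at each sample size the construction with the larger bound. Lemma 2 with $\sigma_0=1$, $\theta=1/2$, $m=T$ and $b=c/T$ gives the term $N^{-1}$.

For the other term, let the rows of $F^0$ cycle through $\{-1,1\}^r$, with each vector repeated twice in succession. Then $F^{0\prime}F^0/T\to I_r$. Let $z$ be the first column of $F^0$. Put $h_t=(-1)^t\rho/T$ for $t\le2\lfloor T/(2\rho)\rfloor$ and $h_t=0$ otherwise. Then $F^{0\prime}h=0$ and $\|h\|^2\sim\rho/T$.

Obtain $F^1$ from $F^0$ by replacing $z$ with $z+h$, and set
$$\Gamma^0=I_T+zz'/T+(T+1)hh',\qquad \Gamma^1=I_T+(z-Th)(z-Th)'/T .$$
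Expanding shows that $F^0F^{0\prime}+\Gamma^0=F^1F^{1\prime}+\Gamma^1$. In model $j$, use the factors $F^j$, i.i.d. standard normal loadings, and independent error columns distributed as $N(0,\Gamma^j)$. The data have the same law in both models.

Each of $z$, $Th$ and $z-Th$ has entries bounded by $2\rho$ and absolute sum at most $2T$. For such a vector $y$, the matrix $yy'/T$ has diagonal at most 4, absolute row sums at most $4\rho$, and total absolute sum at most $4T$. So C($\rho$) holds in both models. Assumptions A and D hold because the factors are bounded and $F^{j\prime}F^j/T\to I_r$.

Let $Q$ project onto the orthogonal complement of any estimator. For large $T$, the $(r+1)$th singular value of $[F^0,h]$ is $\|h\|$. Hence
$$\|h\|\le\|Q[F^0,h]\|\le2\|QF^0\|+\|QF^1\|.$$
In one of the two models, therefore, $L\ge\|h\|^2/(9T)$ with probability at least $1/2$. ∎

**Proof of Proposition 1.** By (1), $E(\|WF\|^2\mid\Lambda,e)\le M\|W\|^2=O_p(T+T^2/N)$. The first claim follows from (8).

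In the example, $\|\Omega\|=o_p(1)$, $\|W\|_2=O_p(1)$, $\|G-F\|=o_p(\sqrt T)$ and $G'G/T\to_pI_r$. So (7) gives
$$(1+o_p(1))\,T\|QG\|=\|Q\Gamma F\|+o_p(\sqrt T).$$
Since $L(\widetilde F)\to_p0$, the matrix $Q$ differs by $o_p(1)$ from the projection orthogonal to $F$. Also $F'\Gamma F/T\to_p\frac32I_r$ and $F'\Gamma^2F/T\to_p\frac52I_r$. Thus $\|Q\Gamma F\|^2/T\to_pr(\frac52-\frac94)$, and $T\|QG\|^2\to_pr/4$. The same limit holds for $T\|QF\|^2$, because $D_N\to_pI_r$ and $\|\eta\|^2=o_p(1/T)$. ∎

Theorem 2 needs two more lemmas. Call $\psi$ *admissible* if it is odd, bounded and $C^1$, with $\psi'(z)\ge c(1+|z|)^{-2}$. The first lemma is deterministic.

**Lemma 3.** *Let $y_s=x_s'\beta+u_s$ on a finite set of dates, with*
$$\operatorname{avg}x_sx_s'\ge\delta I_r,\qquad \operatorname{avg}\|x_s\|^4\le1/\delta.\tag{9}$$
*Let $\psi$ be admissible, let $\beta+d$ minimize $\sum_s\ell((y_s-x_s'\,\cdot\,)/\tau)$, and put $\bar u=\operatorname{avg}|u_s|$. Then, with $C$ depending only on $\delta$ and $\psi$:*

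*(i) $\|d\|\le C(\bar u+\tau)$.*

*(ii) $\|d\|\le C\tau(1+\bar u/\tau)^2\,\|\operatorname{avg}\psi(u_s/\tau)x_s\|$.*

*(iii) For the score and scale of Section 4, there are numbers $c_{js}\in[-1,1]$, depending only on the vector $u$, such that $\|d\|\le C\bar u\sum_{j=0}^2\|\operatorname{avg}c_{js}x_s\|$.*

**Proof.** Interpolate the second moment between the orders $2/3$ and 4. By (9), for every vector $d$,
$$\operatorname{avg}|x_s'd|\ge(\operatorname{avg}|x_s'd|^{2/3})^{3/2}\ge c\|d\|.\tag{10}$$

(i) Rescale so that $\tau=1$. Since $c(|z|-1)\le\ell(z)\le C|z|$, comparison with the objective at $\beta$ gives $\operatorname{avg}|u_s-x_s'd|\le C(1+\bar u)$. Now apply (10).

(ii) Keep $\tau=1$ and put $z_s=1+|u_s|+|u_s-x_s'd|$, so that $\operatorname{avg}z_s\le C(1+\bar u)$. The first-order condition, the lower bound on $\psi'$ and Hölder's inequality give
$$\begin{aligned}d'\operatorname{avg}\psi(u_s)x_s&=\operatorname{avg}[\psi(u_s)-\psi(u_s-x_s'd)]x_s'd\\&\ge c\operatorname{avg}\frac{(x_s'd)^2}{z_s^2}\ge c\,\frac{(\operatorname{avg}|x_s'd|^{2/3})^3}{(\operatorname{avg}z_s)^2}.\end{aligned}$$
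Apply (10) again.

(iii) The case $\bar u=0$ is trivial. Otherwise put $c_{0s}=\operatorname{sign}(u_s)$. Let $\beta+d_1$ minimize the mean absolute residual, and let $\mu\le\bar u$ be the minimum. By (10), $\|d_1\|\le C_1\bar u$. Hence
$$\mu\ge\operatorname{avg}c_{0s}(u_s-x_s'd_1)\ge\bar u\,(1-C_1\|\operatorname{avg}c_{0s}x_s\|).$$
We always have $\|d\|\le C\bar u$, by (i) or, if $\mu=0$, because $d=d_1$. This settles the case $\|\operatorname{avg}c_{0s}x_s\|\ge1/(2C_1)$.

In the other case the chosen scale lies in $[\bar u/2,2\bar u)$. This interval contains exactly two powers of two, say $\tau^{(1)}$ and $\tau^{(2)}$. Put $c_{js}=\psi(u_s/\tau^{(j)})$ and apply (ii). ∎

For a pilot set $\mathcal A$, define
$$K=\operatorname{avg}_{j\in\mathcal A}F_j^*\widetilde F_{\mathcal A,j}',\qquad w_s=\operatorname{avg}_{j\in\mathcal A}W_{sj}\widetilde F_{\mathcal A,j},\qquad \beta_t=K^{-1}F_t^* .$$
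Equation (2) gives
$$x_s=K'D_N(F_s+\eta_s)+w_s,\qquad S_{st}=x_s'\beta_t+u_{st},\qquad u_{st}=W_{st}-w_s'\beta_t.\tag{11}$$
The point of the construction is that $u_{st}$ depends on the factors only at date $t$ and at the pilot dates. Write $d_t=\widehat F_t-\beta_t$, so that $Kd_t=K\widehat F_t-F_t^*$.

**Lemma 4.** *Assume B, C and E, with $\mathcal A$ as in Section 4. Alternatively, take a design in $\mathcal G(\sigma,R)$ and any $\mathcal A$ independent of the data with $n\to\infty$. Then $K$, $K^{-1}$ and $T^{-1}\sum_s\|x_s\|^4$ are $O_p(1)$, and*
$$\widetilde F_{\mathcal A}=F_{\mathcal A}H+\Theta,\qquad H=O_p(1),\qquad \|\Theta\|^2=O_p(1+n/N).$$

**Proof.** By conditioning, it suffices to treat an arbitrary non-random sequence of sets $\mathcal A$. In both cases the corresponding submatrix of $\Gamma$ has spectral norm $O(\sqrt n)$. The proof of Theorem 1(i) therefore applies to the pilot panel. With $K_0=F_{\mathcal A}'\widetilde F_{\mathcal A}/n$, it gives
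$$\|F_{\mathcal A}-\widetilde F_{\mathcal A}K_0'\|^2=O_p(1+n/N).$$
So $K_0K_0'\to_p\Sigma_F$, and we may take $H=K_0'^{-1}$. Lemma 1 gives $K-K_0=O_p(N^{-1/2})$.

Since $S$ is semidefinite, $S_{sj}^2\le S_{ss}S_{jj}$, and hence $\|x_s\|^2\le rS_{ss}\operatorname{avg}_{j\in\mathcal A}S_{jj}$. Also $S_{ss}\le2\|D_N\|_2\|F_s\|^2+2\|e_s\|^2/N$. The fourth-moment bound follows from E and C1. ∎

**Proof of Theorem 2.** (i) Let $W_{\mathcal A}$ consist of the columns of $W$ indexed by $\mathcal A$. By (1), $\|W_{\mathcal A}F_{\mathcal A}\|=O_p(\|W\|)$. Lemmas 1 and 4 then give
$$T^{-1}\sum_s\|w_s\|^2=O_p\big(T^{-3}\|W\|^2(1+T/N)\big)=O_p(C_{NT}^{-4}).\tag{12}$$

Fix one of the two regression blocks $\mathcal B$, and let $\mathcal T=\{t:\mathcal B(t)=\mathcal B\}$. By (11), (12), Lemma 4 and the ergodic theorem, (9) holds on $\mathcal B$ with limiting probability arbitrarily close to one when $\delta$ is small.

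The block $\mathcal B$ is separated from $\mathcal A\cup\mathcal T$ by at least $n$ dates. Let $\mathcal F$ be generated by $\Lambda$, $e$ and the factors at dates in $\mathcal A\cup\mathcal T$. Making $F_{\mathcal B}$ independent of $\mathcal F$ changes their joint law, in total variation, by at most three times the mixing coefficient at lag $n$. This tends to zero, so we may assume independence.

For $t\in\mathcal T$, the $u_{st}$ are $\mathcal F$-measurable. So are $\bar u_t=\operatorname{avg}_{s\in\mathcal B}|u_{st}|$ and the coefficients in Lemma 3(iii). For any such coefficients $c_s$,
$$\|\operatorname{avg}c_sx_s\|\le\|K'D_N\|\,\|\operatorname{avg}c_sF_s\|+\operatorname{avg}\|K'D_N\eta_s+w_s\|.$$
The last term does not depend on $t$ and is $O_p(C_{NT}^{-1})$. By (1), $E(\|\operatorname{avg}c_sF_s\|^2\mid\mathcal F)\le M/n$. Lemma 3(iii) and the conditional Markov inequality yield
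$$\sum_{t\in\mathcal T}\|d_t\|^2=O_p(C_{NT}^{-2})\sum_{t\in\mathcal T}\bar u_t^2,$$
and likewise $\|d_t\|^2=O_p(C_{NT}^{-2})\bar u_t^2$ for a single $t$. Finally,
$$\bar u_t\le R_t/n+(\operatorname{avg}_s\Omega_{st}^2)^{1/2}+\|\beta_t\|\operatorname{avg}_s\|w_s\|.$$
Lemma 1 and (12) now give (4) and (5). Adding $T^{-1}\|\eta\|^2=O_p(1/N)$ gives the bound on $L$.

(ii) Apply Lemma 2 with $\sigma_0=1$, $\theta=1/2$, $m=\lfloor T/\rho\rfloor$ and $b=\rho/(4C_fT)$. The condition on $b$ holds because $\rho\le\sqrt T$. The absolute row sums of $\Xi$ are at most $\rho/4$, and its total absolute sum is at most $2mTC_fb\le T/2$. So C($\rho$) holds. Moreover,
$$V/T\ge rmv_2/T\ge c\rho/T^3.$$
The same construction with $\rho=1$ gives $V/T\ge c/N$. At each sample size, use the one with the larger bound.

(iii) Take instead $m=T$ and $b=1/(4C_f\sqrt T)$. ∎

The last lemma supplies the density and the score for Theorem 3.

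**Lemma 5.** *(i) There are densities $f$ as in Lemma 2 with $I_f$ arbitrarily close to $1/\kappa$.*

*(ii) For each $\epsilon_0>0$ there is an admissible $\psi$, with $\psi'$ bounded and Lipschitz, such that for all $z$,*
$$\psi'(z)-\psi(z)^2\ge a-|z|-\epsilon_0.\tag{13}$$

**Proof.** Let $\omega(x)$ be the positive multiple of $\mathrm{Ai}(|x|-a)$ with $\int\omega^2=1$. It is positive, even and $C^2$, it decays faster than exponentially, and $\omega''=(|x|-a)\omega$. The function $\varphi=-\omega'/\omega$ therefore satisfies
$$\varphi'-\varphi^2=a-|x|.\tag{14}$$
For $x\ge0$,
$$\omega^2\varphi'=\omega'^2-(x-a)\omega^2=\int_x^\infty\omega^2,\tag{15}$$
since the last two expressions have the same derivative and vanish at infinity.

(i) Put $J=\int\omega'^2$ and $U=\int|x|\omega^2$. Integration by parts gives $J+U=a$. Integrating (15) over $x>0$ gives $J+a=2U$. So $J=a/3$ and $U=2a/3$. After rescaling to first absolute moment one, the density $\omega^2$ has Fisher information $4JU^2=1/\kappa$. Multiply $\omega$ by smooth even cutoffs of growing width, then normalize and rescale.

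(ii) By (15), $\varphi'>0$. Hence $\omega(y)\le\omega(x)e^{-\varphi(x)(y-x)}$ for $y>x>0$, and (15) gives $2\varphi\varphi'\le1$ there. By (14), $\varphi\to\infty$, so $\varphi'\to0$.

Choose $z_0>0$ with $\varphi'(z_0)+\varphi'(z_0)^2\le\epsilon_0$. Let $\psi$ be the odd function that equals $\varphi$ on $[0,z_0]$ and satisfies
$$\psi(z)=\varphi(z_0)+\varphi'(z_0)\frac{z-z_0}{1+z-z_0}\qquad(z>z_0).$$
It is admissible, and $\psi'$ is bounded and Lipschitz. For $|z|\le z_0$, (13) follows from (14). For $z>z_0$, the bound $2\varphi\varphi'\le1$ and (14) give
$$\psi(z)^2\le\varphi(z_0)^2+(z-z_0)+\varphi'(z_0)^2\le z-a+\epsilon_0,$$
while $\psi'>0$. ∎

**Proof of Theorem 3.** We begin with (ii). Apply Lemma 2 with
$$m=T,\qquad \sigma_0^2=\frac{\sigma^2}{1+\theta},\qquad b=\frac{R}{(1+\theta)T}.$$
By Hoeffding's inequality, all absolute row sums of $\Xi$ are at most $R$ with probability tending to one. When $\|\Xi\|_2\le\theta\sigma_0^2$, we also have $E\|N^{-1/2}\Lambda'e_t\|^2=r\gamma_{tt}\le r\sigma^2$. So the designs can be chosen in $\mathcal G(\sigma,R)$. For small $\theta$, and $f$ from Lemma 5(i), $V/T\ge(1-\epsilon/2)v_{NT}$ in large samples. Now take $k$ large.

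We turn to (i). At sample sizes with $N<T^{5/2}$, use the estimator of Section 4. By (4), $K\widehat F_t-F_t$ equals $\Lambda'e_t/N$ up to a term of mean square $o_p(1/N)$, and the claim follows.

Assume from now on that $N\ge T^{5/2}$. Let $q=\lfloor\ln\ln T\rfloor$. Draw $n$ uniformly from $\{2^{q+1},\dots,2^{2q}\}$, and draw $\mathcal A$ uniformly among the sets of $n$ dates. Let $\mathcal B(t)$ contain all dates outside $\mathcal A\cup\{t\}$. Use (3) with the score of Lemma 5(ii), for a small $\epsilon_0<a/3$, and with the common scale $\tau=3R/(2aT)$.

*Step 1: the pilot error is negligible at most dates.* We claim that, averaging over $s\notin\mathcal A$,
$$\operatorname{avg}\|w_s\|=O_p(1/T),\qquad \operatorname{avg}\min(1,T\|w_s\|)\to_p0.\tag{16}$$
By Lemma 1, the part of $w_s$ due to $\Omega$ has root mean square $O_p(N^{-1/2})=o_p(1/T)$. The part due to $\Gamma$ has mean norm at most $R\sqrt r/(T-n)$. This proves the first statement.

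By Lemma 4, $T$ times the part due to $\Gamma$ equals
$$H'\sum_{j\in\mathcal A}\frac{T\gamma_{sj}}nF_j+\sum_{j\in\mathcal A}\frac{T\gamma_{sj}}n\Theta_j,\qquad \|\Theta\|=O_p(1).$$
Put $\nu_s^2=\sum_{j\in\mathcal A}(T\gamma_{sj}/n)^2$. Given $\mathcal A$, the first sum has second moment $r\nu_s^2$. The second has norm at most $\nu_s\|\Theta\|$. It is therefore enough to show that $\operatorname{avg}\min(1,\nu_s^2)\to_p0$.

For $z\ge0$, the sum of $\min(n,z^2/n)$ over all powers of two $n$ is at most $4z$. Given $n$, a date lies in $\mathcal A$ with probability $n/T$. Hence
$$E\,\frac1T\sum_{s\notin\mathcal A}\min(1,\nu_s^2)\le\frac1{T^2}\sum_{s\ne j}E\min\Big(n,\frac{T^2\gamma_{sj}^2}{n}\Big)\le\frac{4R}{q}\to0 .$$
This proves (16).

In addition, $\operatorname{avg}\|w_s\|^2\le r\operatorname{avg}_{s\notin\mathcal A,\,j\in\mathcal A}W_{sj}^2=o_p(1)$, and Lemma 4 gives $\max_s\|x_s\|^2=O_p(\sqrt T)$. So (9) holds on all the sets $\mathcal B(t)$ at once, with limiting probability close to one for small $\delta$.

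*Step 2: linearization.* Averages over $s$ now run over $\mathcal B(t)$. Define
$$p_t=\operatorname{avg}\psi'(\gamma_{st}/\tau),\qquad \pi_t=\operatorname{avg}\psi(\gamma_{st}/\tau)^2,\qquad g_t=\frac{\tau}{p_t}\operatorname{avg}\psi(\gamma_{st}/\tau)F_s .$$
Uniformly in $t$ and $\mathcal A$, $\operatorname{avg}|\gamma_{st}|/\tau\le2a/3+o(1)$. So (13) gives
$$p_t\ge\pi_t+a/3-\epsilon_0-o(1).\tag{17}$$

Let $t$ be uniformly distributed and independent of everything else. Let $\mathcal F$ be generated by $t,\mathcal A,\Lambda,e,F_t$ and $F_{\mathcal A}$. Given $\mathcal F$, the $u_{st}$ are fixed and the $F_s$, $s\in\mathcal B(t)$, are i.i.d. By (11), (16) and Lemma 1,
$$\bar u_t/\tau=O_p(1),\qquad \operatorname{avg}\min(1,|u_{st}-\gamma_{st}|/\tau)\to_p0.\tag{18}$$
Since $\psi$ is bounded and Lipschitz, $\operatorname{avg}[\psi(u_{st}/\tau)-\psi(\gamma_{st}/\tau)]F_s$ has conditional second moment $o_p(1/T)$. The terms $\eta_s$ and $w_s$ in (11) have mean norm $O_p(1/T)$. Therefore
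$$\operatorname{avg}\psi(u_{st}/\tau)x_s=K'D_N\operatorname{avg}\psi(\gamma_{st}/\tau)F_s+o_p(T^{-1/2}).$$
Lemma 3(ii) then gives $d_t/\tau=O_p(T^{-1/2})$.

The first-order condition and the mean value theorem give
$$\tau\operatorname{avg}\psi(u_{st}/\tau)x_s=\big[\operatorname{avg}\psi'(\tilde u_s/\tau)x_sx_s'\big]d_t,$$
with $\tilde u_s$ between $u_{st}$ and $u_{st}-x_s'd_t$. The function $\psi'$ is bounded and Lipschitz, and $\operatorname{avg}\|x_s\|^4=O_p(1)$. By (18) and the Cauchy–Schwarz inequality, replacing $\tilde u_s$ by $\gamma_{st}$ changes the bracket by $o_p(1)$. By (11) and Chebyshev's inequality, the bracket is then $p_tK'D_N^2K+o_p(1)$. As $D_N\to_pI_r$,
$$T^3\|Kd_t-g_t\|^2\to_p0.\tag{19}$$

*Step 3: averaging over dates.* Take an event $\mathcal E$, not depending on $t$ and with limiting probability close to one, on which the following hold:

- (9) holds for all $\mathcal B(t)$;
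- $K^{\pm1}$ and $D_N^{\pm1}$ exist and are bounded;
- $\operatorname{avg}\|w_s\|\le C/T$ and $\operatorname{avg}\|\eta_s\|\le C/\sqrt N$.

On $\mathcal E$ we have $\|\eta_t\|\le C\|e_t\|/\sqrt N$. Lemma 3(ii) gives $T^3\|Kd_t\|^2\le CU_1U_2$ there, where
$$U_1=\Big(1+\|F_t\|+\frac{\|e_t\|}{\sqrt N}+T\operatorname{avg}|\zeta_{st}|\Big)^4,\qquad U_2=1+T\|\operatorname{avg}\psi(u_{st}/\tau)F_s\|^2 .$$

The variable $U_1$ is $\mathcal F$-measurable and uniformly integrable. Indeed, $F_t$ has a fixed law with finite fourth moment, $E(\|e_t\|/\sqrt N)^8\le M$, and $E(T\operatorname{avg}|\zeta_{st}|)^4\le MT^4/N^2\to0$. Also $E(U_2^2\mid\mathcal F)\le C$. Hence
$$E[U_1U_2;\,U_1U_2>y^2]\le CE[U_1;\,U_1>y]+CEU_1/y,$$
so $U_1U_2$ is uniformly integrable. So is $T^3\|g_t\|^2$, whose second moment is bounded.

Thus (19), multiplied by the indicator of $\mathcal E$, converges in mean. It follows that
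$$T^{-1}\sum_t\|Kd_t-g_t\|^2=o_p(T^{-3}).$$

*Step 4: the risk.* By (17), $p_t^2\ge4\pi_t(a/3-\epsilon_0-o(1))$. For small $\epsilon_0$ and large samples,
$$E(\|g_t\|^2\mid\mathcal A)=\frac{r\tau^2\pi_t}{|\mathcal B(t)|\,p_t^2}\le\frac{(1+o(1))\,r\tau^2}{4T(a/3-\epsilon_0)}\le(1+\epsilon)\frac{r\kappa R^2}{T^3}.$$
Given $(\mathcal A,\Lambda,e)$, the vector $g_t$ has mean zero. So $L_0=T^{-1}\sum_t\|\Lambda'e_t/N+g_t\|^2$ satisfies $EL_0\le(1+\epsilon)v_{NT}$.

Since $K\widehat F_t-F_t=\eta_t+Kd_t$, Step 3 gives $\sqrt L\le\sqrt{L_0}+o_p(\sqrt{v_{NT}})$. Hence $L/v_{NT}\le L_0/v_{NT}+o_p(1)$. Truncating at $k$ and taking expectations proves (i). ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012), Noisy Matrix Decomposition via Convex Relaxation: Optimal Rates in High Dimensions, *Annals of Statistics* **40**, 1171–1197.

Bai, J. (2003), Inferential Theory for Factor Models of Large Dimensions, *Econometrica* **71**, 135–171.

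Bai, J. and Ng, S. (2000), Determining the Number of Factors in Approximate Factor Models, manuscript, Boston College. Revised version in *Econometrica* **70** (2002), 191–221.

Bai, J. and Ng, S. (2020), Simpler Proofs for Approximate Factor Models of Large Dimensions, arXiv:2008.00254.

Barigozzi, M. (2026), Principal Component Analysis for High-Dimensional Approximate Factor Models in Time Series: Assumptions, Asymptotic Theory, and Identification, arXiv:2211.01921.

Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011), Robust Principal Component Analysis?, *Journal of the ACM* **58**, Article 11.

Chamberlain, G. and Rothschild, M. (1983), Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets, *Econometrica* **51**, 1281–1304.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011), Rank-Sparsity Incoherence for Matrix Decomposition, *SIAM Journal on Optimization* **21**, 572–596.

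Davis, C. and Kahan, W. M. (1970), The Rotation of Eigenvectors by a Perturbation. III, *SIAM Journal on Numerical Analysis* **7**, 1–46.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021), Consistent Estimation for PCA and Sparse Regression with Oblivious Outliers, arXiv:2111.02966.

d'Orsi, T., Novikov, G. and Steurer, D. (2021), Consistent Regression When Oblivious Outliers Overwhelm, *Proceedings of the 38th International Conference on Machine Learning*.

Ernst, P. A. (2017), Minimizing Fisher Information with Absolute Moment Constraints, *Statistics and Probability Letters* **129**, 167–170.

Gill, R. D. and Levit, B. Y. (1995), Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound, *Bernoulli* **1**, 59–79.

Huber, P. J. (1964), Robust Estimation of a Location Parameter, *Annals of Mathematical Statistics* **35**, 73–101.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. D. and Ottersten, B. (2014), Convergence of the Huber Regression M-Estimate in the Presence of Dense Outliers, *IEEE Signal Processing Letters* **21**, 1211–1214.

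Zhang, A. R., Cai, T. T. and Wu, Y. (2022), Heteroskedastic PCA: Algorithm, Optimality, and Applications, *Annals of Statistics* **50**, 53–80.
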